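# A short proof of an exponential inequality for kernel density estimation under association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the exponential inequality of Henriques and Oliveira for the kernel density estimator. As in their work, the sample is stationary and associated, the kernel has bounded variation, the laws of pairs satisfy a diagonal decomposition, and the covariances satisfy a decay condition. The proof applies Markov's inequality to $\log(1+e^s)$ instead of $e^s$. The variance constant in the original statement is infinite as printed, and we prove the inequality with finite constants. For Lipschitz kernels, bandwidths $n^{-\beta+o(1)}$ with $0<\beta<1$, and sufficiently fast polynomial decay of the covariances, the same estimate gives the almost sure uniform rate on compact intervals known for independent samples.

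**Keywords:** kernel estimation, association, exponential inequalities.

**AMS Subject Classification:** 62G07, 62G20, 60E15.

## 1. Introduction

Exponential bounds for kernel estimators built from associated samples were studied by Dewan, Prakasa Rao [5] and Henriques, Oliveira [8, 9]. These works compare a moment generating function with the one found under independence, and [8, 9] add the blocking used by Ioannides, Roussas [10]. Masry [12] obtained convergence rates from moment inequalities, and Douge [6] from another exponential inequality. Kallabis, Neumann [11] and Doukhan, Neumann [7] used cumulants to prove Bernstein inequalities under geometric or subgeometric weak dependence.

Our subject is the main result of [8], Theorem 3.5, for which the only proof we know is the original one. That proof splits the kernel into two monotone parts and the estimator into six pieces. It imports three results: a comparison of generating functions, a bound on joint distribution functions, and a variance limit. The proof below imports nothing, keeps the kernel whole, and needs neither a comparison with independent variables nor a remainder term. It rests on the inequality

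$$\log\frac{1+e^{s+y}}{1+e^s}\le\frac{e^s}{1+e^s}\,(e^y-1). \tag{1.1}$$

The weight $e^s/(1+e^s)$ is Lipschitz on the whole line, so dependence contributes only an additive sum of covariances.

The constant $c(x)$ of [8] involves the squared $L^2$ norms of nonzero monotone functions, which are infinite. Read literally, the inequality of [8] is therefore trivial. We prove it with a finite constant, under the hypotheses of [8], on a larger range of deviations and with a smaller prefactor. Remark 3.4 gives the exact comparison.

Several ingredients are old. Odd and even blocks and Bennett's bound for a single block are used as in [8], and the lemmas of Section 2 are versions of known facts. Additive covariance errors under association appear in Newman [13] and Boutsikas, Koutras [2]. Telescoping a smooth test function is Lindeberg's idea, used for deviation bounds by Dedecker, Merlevède, Rio [4]. Inequality (1.1) is familiar from the analysis of logistic regression, see Collins, Schapire, Singer [3]. Our contribution is its use in Lemmas 3.1 and 3.2, which we have not seen elsewhere.

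## 2. Definitions and assumptions

Random variables $X_1,X_2,\dots$ are *associated* if, for every $n$, any two coordinatewise nondecreasing functions of $(X_1,\dots,X_n)$ have nonnegative covariance whenever it exists. For a kernel $K$ and positive bandwidths $h_n\to0$, put

$$\widehat f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad \xi_j=K\Big(\frac{x-X_j}{h_n}\Big)-\mathbb E\,K\Big(\frac{x-X_j}{h_n}\Big).$$

Each assumption below is implied by the one with the same name in [8].

**(A1)** The sequence $X_1,X_2,\dots$ is strictly stationary and associated, and $X_1$ has a density $f\le B_0<\infty$.

**(A2)** $K$ is a probability density with finite total variation $L$. We write $\kappa=\sup K$.

**(A3)** For each $j\ge1$, the law of $(X_1,X_j)$ is $g_{1,j}\,d\lambda^2+g_{2,j}\,d\lambda^*$. Here $\lambda^2$ and $\lambda^*$ are the Lebesgue measures on the plane and on its diagonal $\Delta$. The function $g_1(y,z)=\sum_{j\ge1}|g_{1,j}(y,z)-f(y)f(z)|$ is bounded, and $g_2=\sum_{j\ge1}g_{2,j}$ is bounded and continuous on $\Delta$.

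The measure $\lambda^*$ may be normalized as $dy$ or as arc length $\sqrt2\,dy$; our constants cover both. Define

$$\sigma^2(x)=g_2(x,x)\int K^2,\qquad u(p)=\sum_{j\ge p+2}\operatorname{Cov}^{1/3}(X_1,X_j),\qquad \psi(s)=\sum_{k\ge2}\frac{s^{k-2}}{k!}.$$

As in [8], the covariances of sample variables that we write down are assumed to exist.

For Borel functions $V,\widetilde V$ on $\mathbb R^n$, write $V\preceq\widetilde V$ if

$$|V(y)-V(z)|\le\widetilde V(y)-\widetilde V(z)\quad\text{whenever }z\le y\text{ coordinatewise.}$$

We use the same notation for the values of these functions at $(X_1,\dots,X_n)$. Such relations can be added. Also, $V\preceq\widetilde V$ implies $F(V)\preceq\ell\widetilde V$ if $F$ is $\ell$-Lipschitz on the range of $V$. The first lemma is due to Newman [13].

**Lemma 2.1.** *Assume* (A1). *If $V\preceq\widetilde V$ and $W\preceq\widetilde W$, with $V,W$ bounded, then $\operatorname{Cov}(V,W)\le\operatorname{Cov}(\widetilde V,\widetilde W)$ whenever the right side exists.*

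*Proof.* The functions $\widetilde V\pm V$ and $\widetilde W\pm W$ are nondecreasing, so

$$0\le\operatorname{Cov}(\widetilde V+V,\widetilde W-W)+\operatorname{Cov}(\widetilde V-V,\widetilde W+W)=2\operatorname{Cov}(\widetilde V,\widetilde W)-2\operatorname{Cov}(V,W).\qquad\blacksquare$$

The second is a form of the cube root bound of Bagai, Prakasa Rao [1] and Roussas [15], proved by a standard smoothing.

**Lemma 2.2.** *Assume* (A1). *If $G:\mathbb R\to[0,L]$ is nondecreasing, then*

$$\operatorname{Cov}\big(G(X_1),G(X_j)\big)\le(1+B_0)L^2\operatorname{Cov}^{1/3}(X_1,X_j).$$

*Proof.* For $\delta>0$, the function $H(y)=\delta^{-1}\int_0^\delta G(y+s)\,ds$ is $(L/\delta)$-Lipschitz and satisfies $G\le H\le L$. Since $\int(G(y+s)-G(y))\,dy\le Ls$, we have $\mathbb EH(X_1)-\mathbb EG(X_1)\le B_0L\delta/2$. Hence, using Lemma 2.1 in the second line,

$$\begin{aligned}\operatorname{Cov}\big(G(X_1),G(X_j)\big)&\le\operatorname{Cov}\big(H(X_1),H(X_j)\big)+(\mathbb EH(X_1))^2-(\mathbb EG(X_1))^2\\&\le L^2\big(\delta^{-2}\operatorname{Cov}(X_1,X_j)+B_0\delta\big).\end{aligned}$$

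Let $\delta$ decrease to $\operatorname{Cov}^{1/3}(X_1,X_j)$. ∎

Assumption (A3) is used only through the following bound, a crude form of the variance computation of Oliveira [14].

**Lemma 2.3.** *Assume* (A1)–(A3). *Let $J\subset\mathbb R$ be compact, and let $v>0$ satisfy $v\ge3\max_J\sigma^2$. Then, for all large $n$ and all $x\in J$,*

$$\operatorname{Var}\Big(\sum_{j\in I}\xi_j\Big)\le vh_n|I|\qquad\text{for every }I\subset\{1,\dots,n\}. \tag{2.1}$$

*Proof.* With $k(y)=K((x-y)/h_n)$,

$$\operatorname{Cov}(\xi_1,\xi_j)=\iint k(y)k(z)\big(g_{1,j}(y,z)-f(y)f(z)\big)\,dy\,dz+\int_\Delta k^2g_{2,j}\,d\lambda^*.$$

By stationarity, for nonempty $I$,

$$\frac{\operatorname{Var}(\sum_{j\in I}\xi_j)}{h_n|I|}\le\frac2{h_n}\sum_{j\ge1}|\operatorname{Cov}(\xi_1,\xi_j)|\le2h_n\|g_1\|_\infty+2\sqrt2\int K^2(s)\,g_2(x-h_ns,x-h_ns)\,ds.$$

The function $g_2$ is bounded and uniformly continuous on compact sets. By dominated convergence, the right side tends to $2\sqrt2\,\sigma^2(x)$ uniformly on $J$. Finally, $2\sqrt2\max_J\sigma^2<v$. ∎

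## 3. Main results

We begin with a substitute for the exponential Markov inequality. It holds under arbitrary dependence.

**Lemma 3.1.** *Let $U_1,\dots,U_r$ be bounded random variables with $\mathbb Ee^{U_k}\le1$. Put $S_0=0$, $S_k=U_1+\dots+U_k$ and $w(s)=e^s/(1+e^s)$. Then, for every real $\tau$,*

$$(\log2)\,\mathrm P(S_r>\tau)\le e^{-\tau}+\sum_{k=1}^r\operatorname{Cov}\big(w(S_{k-1}-\tau),\,e^{U_k}\big).$$

*Proof.* Let $\varphi(s)=\log(1+e^s)$. Then

$$\varphi(s+y)-\varphi(s)=\log\big(1+w(s)(e^y-1)\big)\le w(s)(e^y-1),$$

which is (1.1). Since $w\ge0$ and $\mathbb Ee^{U_k}\le1$, it follows that

$$\mathbb E\varphi(S_k-\tau)-\mathbb E\varphi(S_{k-1}-\tau)\le\operatorname{Cov}\big(w(S_{k-1}-\tau),e^{U_k}\big).$$

Sum over $k$, and use $\varphi(-\tau)\le e^{-\tau}$ and $\varphi\ge(\log2)\mathbf 1_{(0,\infty)}$. ∎

Applying this to blocks gives a bound for each sample size.

**Lemma 3.2.** *Assume* (A1) *and* (A2), *and let* (2.1) *hold for given $n$, $x$ and $v$. Then, for every integer $p\ge1$ and all $\theta,\varepsilon>0$,*

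$$\mathrm P\big(|\widehat f_n(x)-\mathbb E\widehat f_n(x)|>\varepsilon\big)\le6e^{-\tau}+B_1n\theta^2e^{\kappa p\theta}u(p), \tag{3.1}$$

*where $\tau=\frac12nh_n\big(\theta\varepsilon-v\theta^2\psi(\kappa p\theta)\big)$ and $B_1=2(1+B_0)L^2$.*

*Proof.* Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $p$, the last possibly shorter. Put

$$Y_k=\sum_{j\in I_k}\xi_j,\qquad U_k=\theta Y_k-vh_n|I_k|\,\theta^2\psi(\kappa p\theta).$$

Since $|Y_k|\le\kappa p$, we have $e^{\theta Y_k}\le1+\theta Y_k+\theta^2Y_k^2\psi(\kappa p\theta)$. So (2.1) gives $\mathbb Ee^{U_k}\le1$. If $\widehat f_n(x)-\mathbb E\widehat f_n(x)>\varepsilon$, then $\sum_kU_k>2\tau$, and the sum over odd $k$ or the sum over even $k$ exceeds $\tau$. We apply Lemma 3.1 to each of these two sums.

Let $G(y)\in[0,L]$ be the total variation of $z\mapsto K((x-z)/h_n)$ on $(-\infty,y]$. Then $U_k\preceq\theta\widetilde Y_k$, where $\widetilde Y_k=\sum_{j\in I_k}G(X_j)$. The function $w$ is $\frac14$-Lipschitz, and the exponential is $e^{\kappa p\theta}$-Lipschitz on the range of $U_k$. By Lemma 2.1, the covariances in Lemma 3.1 add up to at most

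$$\tfrac14\theta^2e^{\kappa p\theta}\sum_{l<k}\operatorname{Cov}(\widetilde Y_l,\widetilde Y_k),$$

where $l$ and $k$ have the chosen parity. Indices in distinct blocks of the same parity differ by at least $p+1$. By stationarity and Lemma 2.2, the sum over $l<k$ is therefore at most $n(1+B_0)L^2u(p)$.

The same argument applies to $-\xi_j$. Adding the four bounds gives (3.1), because $4/\log2<6$ and $1/\log2<2$. ∎

It remains to choose $\theta$.

**Theorem 3.3.** *Assume* (A1)–(A3). *Let $p_n\ge1$ be integers, let $c_n>0$ and $c_n^*=\psi(c_n)$, and suppose that, for finite constants $M$ and $C_1$,*

$$\frac{p_n}n\to0,\qquad p_n\le Mc_nc_n^*,\qquad\frac n{c_n^{*2}}\exp\Big(\frac n{c_n^*}\Big)u(p_n)\le C_1. \tag{3.2}$$

*Let $J\subset\mathbb R$ be compact and $0<c<\infty$, and suppose that*

$$\text{(i)}\ \ c\ge\tfrac16\max_J\sigma^2\qquad\text{or}\qquad\text{(ii)}\ \ c_n\to\infty.$$

*Then, for each $\varepsilon\in\big(0,\frac{18c}{M\kappa}\big]$, all large $n$ and all $x\in J$,*

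$$\mathrm P\big(|\widehat f_n(x)-\mathbb E\widehat f_n(x)|>\varepsilon\big)\le7\exp\Big(-\frac{\varepsilon^2nh_n}{144\,c_n^*\,c}\Big). \tag{3.3}$$

*Proof.* Write the right side as $7e^{-\tau_n}$. Take $p=p_n$ and $\theta=\varepsilon/(36cc_n^*)$, so that $\kappa p\theta\le c_n/2$.

There is a $v$ allowed in Lemma 2.3 such that $v\psi(c_n/2)\le18cc_n^*$ for large $n$. In case (i), take $v=18c$. In case (ii), any allowed $v$ works, since $\psi(s/2)/\psi(s)\to0$ as $s\to\infty$. Thus (3.1) holds on $J$ for large $n$, with $\tau\ge nh_n\theta\varepsilon/4=\tau_n$.

By (3.2), the last term of (3.1) is at most $e^{-\tau_n}$ times

$$B_1C_1\Big(\frac\varepsilon{36c}\Big)^2\exp\Big(-\frac n{c_n^*}\Big[1-\frac{\kappa\varepsilon}{36c}\,\frac{p_n}n-\frac{\varepsilon^2h_n}{144c}\Big]\Big). \tag{3.4}$$

The square bracket tends to $1$. We may assume $\tau_n\ge1$, since otherwise the right side of (3.3) exceeds $1$. Then $n/c_n^*\ge144c/(\varepsilon^2h_n)$, which tends to infinity. So (3.4) is at most $1$ for large $n$, and (3.3) follows. ∎

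**Remark 3.4 (Theorem 3.5 of [8]).** That theorem assumes (A1)–(A3), the last two conditions of (3.2), and $nh_n/p_n\to\infty$, which implies the first. With $K=K_1-K_2$ and $K_1,K_2$ bounded and nondecreasing, it asserts (3.3) at a point $x$. Its prefactor is a constant $D\ge8$, it takes $c=c_1(x)+c_2(x)$, and its range is

$$0<\varepsilon<\frac3{2M}\min\Big(c_1(x),\,c_2(x),\,\frac{c_1(x)}{\|K_1\|_\infty},\,\frac{c_2(x)}{\|K_2\|_\infty}\Big).$$

Since $\kappa\le\|K_1\|_\infty+\|K_2\|_\infty$, every such $\varepsilon$ is below $3c/(2M\kappa)$ and lies in our range.

The printed definition is $c_q(x)=g_2(x,x)\int K_q^2$. A probability density on $\mathbb R$ is not monotone, so neither $K_q$ vanishes identically, and both integrals are infinite. If $g_2(x,x)>0$, the printed inequality only bounds a probability by $D$. If $g_2(x,x)=0$ and $0\cdot\infty=0$, its range is empty.

Theorem 3.3 with $J=\{x\}$ proves the assertion for *any* finite positive values of $c_1(x),c_2(x)$ whose sum is at least $\sigma^2(x)/6$. This threshold is met if $K_q$ is replaced by $K$ in the definition. It is also met if the integrals are restricted to $\{K>0\}$, because $K^2\le2(K_1^2+K_2^2)$.

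Moreover, no threshold is needed unless $\operatorname{Cov}(X_1,X_j)=0$ for all large $j$. Indeed, if (ii) fails, then $c_n$ and $p_n$ are bounded along a subsequence, and (3.2) forces $u(p)=0$ for some $p$.

The uniform version, Theorem 3.6 of [8], follows by the covering argument used there. We read its $c(x)$ as one constant for the whole interval.

**Theorem 3.5.** *Under the assumptions of Theorem 3.3 with $J=[a,b]$, $a<b$, let $K$ be Lipschitz and let $t_n>0$ satisfy $t_n/h_n^2\to0$. Then, for $\varepsilon$ in the same range and all large $n$,*

$$\mathrm P\Big(\sup_{x\in[a,b]}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|>\varepsilon\Big)\le8\,\frac{b-a}{2t_n}\exp\Big(-\frac{\varepsilon^2nh_n}{576\,c_n^*\,c}\Big).$$

*Proof.* Put $N=(b-a)/(2t_n)$, and cover $[a,b]$ by $\lceil N\rceil$ intervals of radius $t_n$ with centres in $[a,b]$. The function $\widehat f_n-\mathbb E\widehat f_n$ is Lipschitz with constant $2\operatorname{Lip}(K)/h_n^2$. So, for large $n$, a deviation above $\varepsilon$ forces a deviation above $\varepsilon/2$ at some centre. Apply (3.3) at each centre, and note that $7\lceil N\rceil\le8N$ once $N\ge7$. ∎

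## 4. Some examples and convergence rates

In (3.1), the exponential factor in front of $u(p)$ involves the block length $p$. The corresponding factor in Lemma 3.1 of [8] involves the sample size $n$. This difference improves the almost sure rates, and (3.2) is not needed for them.

**Proposition 4.1.** *Assume* (A1)–(A3), *with $K$ Lipschitz and $h_n=n^{-\beta+o(1)}$ for some $\beta\in(0,1)$. Suppose $u(p)=O(p^{-\gamma})$ for some $\gamma>(3+5\beta)/(1-\beta)$. Then, for every interval $[a,b]$, almost surely,*

$$\sup_{x\in[a,b]}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|=O\Big(\sqrt{\frac{\log n}{nh_n}}\Big). \tag{4.1}$$

*Proof.* Let $\theta_n=\sqrt{\log n/(nh_n)}=n^{-(1-\beta)/2+o(1)}$. By the Lipschitz bound above, it suffices to prove (4.1) on a grid in $[a,b]$ of spacing $\theta_nh_n^2$. This grid has at most $n^{(1+3\beta)/2+o(1)}$ points.

Fix $v$ as in Lemma 2.3. Apply (3.1) with $\theta=\theta_n$, $p=\lfloor1/\theta_n\rfloor$ and $\varepsilon=A\theta_n$. For large $n$, the probability of a deviation above $A\theta_n$ at some grid point is at most

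$$n^{(1+3\beta)/2+o(1)}\Big(n^{-(A-v\psi(\kappa))/2}+n^{\beta-\gamma(1-\beta)/2}\Big).$$

By the condition on $\gamma$, this is summable when the constant $A$ is large. The Borel–Cantelli lemma finishes the proof. ∎

In both examples below, (A1)–(A3) hold, and $K$ and $h_n$ are as in Proposition 4.1.

**4.1. Geometrically decreasing covariances.** If $\operatorname{Cov}(X_1,X_j)=O(\rho^j)$ with $0<\rho<1$, then $u(p)=O(p^{-\gamma})$ for every $\gamma$. So (4.1) holds for every $\beta\in(0,1)$. This is the rate known for independent samples. The rate in Section 4.1 of [8] has an extra factor $n^{\delta/2}$ with $\delta>0$.

**4.2. Polynomially decreasing covariances.** If $\operatorname{Cov}(X_1,X_j)=O(j^{-\alpha})$ with $\alpha>3$, we may take $\gamma=\alpha/3-1$. So (4.1) holds whenever

$$\alpha>\frac{12(1+\beta)}{1-\beta}.$$

For $\beta=1/5$ this reads $\alpha>18$. We do not claim that the threshold is sharp. No almost sure rate is obtained in [8] for polynomial decay.
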